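\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A\arabic{proposition}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the trace class threshold for the\\
Normal-Gamma Bayesian shrinkage model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior distribution of the Normal-Gamma regression model can be explored
with a two-block or a three-block Gibbs sampler. The main theorem of Zhang and
Khare \cite{ZK} says that the two-block Markov operator is trace class exactly
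when the Gamma shape parameter exceeds $1/2$. Their proof treats five cases
using estimates for modified Bessel functions. We give a short proof with one
elementary estimate on each side of the threshold, and with no Bessel functions
or determinants. It applies to every design matrix, and to every admissible
prior on the error variance for which the posterior is proper. We also give a
short proof of their companion theorem that the three-block operator is not
Hilbert-Schmidt, by showing that this operator is not compact.
\end{abstract}

\tableofcontents

\section{Introduction}

Many shrinkage priors for high-dimensional regression are scale mixtures of
normal distributions, and this structure leads to simple Gibbs samplers. A
standard example is the Normal-Gamma model of Griffin and Brown \cite{GB}. For a
response $\Y\in\R^n$ and a known $n\times p$ matrix $X$, it reads
\begin{equation}\label{model}
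\begin{aligned}
\Y\mid\bbeta,\sigma^2,\btau&\sim\mathcal N_n(X\bbeta,\sigma^2I_n),\\
\bbeta\mid\sigma^2,\btau&\sim\mathcal N_p(\bm 0,\sigma^2D_{\btau}),
 \qquad D_{\btau}=\operatorname{diag}(\tau_1,\dots,\tau_p),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),\\
\tau_1,\dots,\tau_p&\overset{\text{i.i.d.}}{\sim}\text{Gamma}(a,b).
\end{aligned}
\end{equation}
Here $a>0$ is a shape and $b>0$ is a rate. The prior density of $\sigma^2$ is
proportional to $(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2}$ with
$\alpha,\xi\ge0$, so it may be improper. Taking $a=1$ gives the Bayesian lasso
\cite{PC}. We exclude only the case in which $\xi=0$ and $\Y=\bm 0$ both hold,
since the posterior is then improper.

Two Markov chains on $\R^p\times\R_+$ have the posterior distribution $\Pi$ of
$(\bbeta,\sigma^2)$ as their stationary law. From the state
$(\bbeta_0,\sigma_0^2)$, both begin by sampling
$\btau\sim\pi(\cdot\mid\bbeta_0,\sigma_0^2,\Y)$.
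\begin{itemize}
\item The three-block chain $\tilde\Phi$ then samples
$\bbeta_1\sim\pi(\cdot\mid\sigma_0^2,\btau,\Y)$, followed by
$\sigma_1^2\sim\pi(\cdot\mid\bbeta_1,\btau,\Y)$.
\item The two-block chain $\Phi$ then samples the pair
$(\bbeta_1,\sigma_1^2)\sim\pi(\cdot\mid\btau,\Y)$.
\end{itemize}
Let $\tilde K$ and $K$ be their Markov operators on $L^2(\Pi)$. Restricting to
mean-zero functions removes only the one-dimensional space of constants, and
affects none of the properties considered here.

Pal and Khare \cite{PK} proved geometric ergodicity of $\tilde\Phi$. Rajaratnam,
Sparks, Khare and Zhang \cite{RSKZ} introduced the two-block scheme, and showed
for the Bayesian lasso that it is trace class while the three-block scheme is
not Hilbert-Schmidt. Zhang and Khare \cite{ZK} took up general $a$. Their
Theorem~1 states that $K$ is trace class if and only if $a>1/2$, and their
Theorem~2 states that $\tilde K$ is never Hilbert-Schmidt. (The journal version,
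written with Xing, is \cite{ZKX}. Our comments on proofs refer to the arXiv
version.) The trace class property is useful because it yields geometric
ergodicity of $\Phi$ and allows eigenvalue comparisons with sandwich algorithms
\cite{KH}.

Related results are known for generalized double Pareto priors \cite{PKH} and,
with $\xi>0$ in the trace class statement, for group lasso priors \cite{JT}.
Recently, Awadelkarim, Bolin, Jin, Simas and Wallin \cite{ABJSW} proved the
trace class property for latent linear models with generalized inverse Gaussian
mixing, including Gamma mixing with shape above $1/2$. Their sampler keeps the
error variance fixed, and they do not settle the converse.

The purpose of this paper is to give short proofs of both theorems of
\cite{ZK}. The original proof of the first expands a determinant bound over the
subsets of $\{1,\dots,p\}$ and estimates ratios of Bessel functions in five
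ranges of $a$. We start from the same trace integral, but first show that the
data and the error variance enter it only through a factor of polynomial growth.
What remains is a product of $p$ identical scalar terms, which can be bounded
directly (Theorem~\ref{thm1}). The argument includes $\xi=0$, where the upper
bounds in \cite{ZK} are infinite. For the three-block chain no integral has to
be estimated. From every state, $\sigma^2$ increases with probability bounded
away from zero, and this rules out compactness (Theorem~\ref{thm2}).

Several ingredients come from earlier work. The coordinates
$(\bbeta/\sigma,1/\sigma)$ were used by Park and Casella \cite{PC} to study
unimodality. The truncation of a normalizing integral in \eqref{Mlower} adapts a
device of Qin and Hobert \cite{QH} for regression with non-Gaussian errors.
Rajaratnam and Sparks \cite{RS} used chi-squared representations of the
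$\sigma^2$ update to explain slow mixing when $p$ is large. Our noncompactness
argument is in the spirit of Chan and Geyer's observation \cite{CG} that
rejections prevent a Metropolis operator from being compact.

Section~\ref{sec:dens} writes the conditional densities in a convenient form.
Sections~\ref{sec:two} and~\ref{sec:three} treat the two-block and three-block
chains. The Appendix proves the bounds on the factor that carries the data.

\section{Form of the densities after rescaling}\label{sec:dens}

Put $\nu=n+2\alpha\ge1$, and let $\phi_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$. The
letters $c$ and $C$ denote positive finite constants. They depend only on $X$,
$\Y$ and the hyperparameters, and may change from line to line. The substitution
$x=\sqrt t\,z$ gives the moment bound
\begin{equation}\label{moment}
\int_\R(1+|x|)^\nu\phi_t(x)\,dx\le C(1+t)^{\nu/2},\qquad t>0.
\end{equation}

The joint posterior density for \eqref{model} is
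\begin{equation}\label{joint}
\pi(\bbeta,\sigma^2,\btau\mid\Y)\propto
(\sigma^2)^{-\frac{\nu+p}{2}-1}e^{-Q_{\btau}(\bbeta)/(2\sigma^2)}
\prod_{j=1}^p\tau_j^{a-3/2}e^{-b\tau_j},
\end{equation}
where $Q_{\btau}(\bbeta)=\|\Y-X\bbeta\|^2+\bbeta^TD_{\btau}^{-1}\bbeta+2\xi$.
Set $\btheta=\bbeta/\sigma$ and $s=1/\sigma$. Since
$d\bbeta\,d\sigma^2=2s^{-p-3}\,d\btheta\,ds$, we obtain
\[
\pi(\btheta,s,\btau\mid\Y)\propto
s^{\nu-1}e^{-\xi s^2-\|s\Y-X\btheta\|^2/2}
\prod_{j=1}^p\phi_{\tau_j}(\theta_j)\,\tau_j^{a-1}e^{-b\tau_j}.
\]
Two conditional densities can be read from this expression. We disregard the
null set on which some $\theta_j$ vanishes.

\begin{itemize}
\item The density of $\btau$ given $(\btheta,s,\Y)$ does not depend on $s$. It
equals $\prod_jq(\tau_j\mid\theta_j)$, where
\begin{equation}\label{q}
q(t\mid x)=\frac{t^{a-3/2}e^{-bt-x^2/(2t)}}{M(x)},\qquad
M(x)=\int_0^\infty u^{a-3/2}e^{-bu-x^2/(2u)}\,du.
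\end{equation}

\item With $s$ integrated out, the density of $\btheta$ given $(\btau,\Y)$ is
\begin{equation}\label{theta}
\pi(\btheta\mid\btau,\Y)=\frac{w(\btheta)}{Z(\btau)}
\prod_{j=1}^p\phi_{\tau_j}(\theta_j),
\end{equation}
where
\[
w(\btheta)=\int_0^\infty s^{\nu-1}e^{-\xi s^2-\|s\Y-X\btheta\|^2/2}\,ds,
\qquad
Z(\btau)=\int_{\R^p}w(\btheta)\prod_{j=1}^p\phi_{\tau_j}(\theta_j)\,d\btheta.
\]
\end{itemize}

We need only two crude bounds on $w/Z$, both immediate from
Proposition~\ref{propA}:
\begin{align}
\frac{w(\btheta)}{Z(\btau)}&\le C\prod_{j=1}^p(1+|\theta_j|)^\nu(1+\tau_j)^{1/2}
&&\text{for all }\btheta\in\R^p,\ \btau\in\R_+^p,\label{upper}\\
\frac{w(\btheta)}{Z(\btau)}&\ge c
&&\text{for }\btheta,\btau\in(0,1)^p.\label{lower}
\end{align}

\section{Trace class property of the two-block Gibbs sampler}\label{sec:two}

This section establishes the threshold $a=1/2$ for the chain $\Phi$.

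\begin{theorem}\label{thm1}
Let $n$, $p$ and $X$ be arbitrary. If $a>1/2$, then $K$ is trace class, and in
particular Hilbert-Schmidt. If $0<a\le1/2$, then $K$ is not trace class.
\end{theorem}

\begin{proof}
We use the standard criterion for data augmentation chains
\cite[Theorem~2]{QHK}. Given a joint probability density $f(u,v)$, the Markov
operator with transition density $\int f(u'\mid v)f(v\mid u)\,dv$ is trace class
if and only if
\[
T:=\iint f(u\mid v)f(v\mid u)\,du\,dv<\infty.
\]
(The operator is $P^*P$, where $P$ is conditional expectation given $v$, and $T$
is the squared Hilbert-Schmidt norm of $P$.)

Take $u=(\bbeta,\sigma^2)$ and $v=\btau$. For fixed $\btau$, the integral over
$u$ is the conditional expectation of $\prod_jq(\tau_j\mid\theta_j)$ given
$(\btau,\Y)$. This product depends on $u$ only through $\btheta$, so
\eqref{theta} gives
\begin{equation}\label{trace}
T=\int_{\R_+^p}\int_{\R^p}\frac{w(\btheta)}{Z(\btau)}
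\prod_{j=1}^ph(\theta_j,\tau_j)\,d\btheta\,d\btau,
\end{equation}
where
\begin{equation}\label{h}
h(x,t)=\phi_t(x)\,q(t\mid x)
=\frac{t^{a-2}e^{-bt-x^2/t}}{\sqrt{2\pi}\,M(x)}.
\end{equation}
All integrands are nonnegative, so the order of integration is immaterial. It
remains to bound $M$ from below when $a>1/2$, and from above when $a\le1/2$.

\medskip\noindent\textbf{Case 1: $a>1/2$}

\noindent
Fix $t>0$, and keep only the unit interval $1+2t/3\le u\le2+2t/3$ in the
integral defining $M(x)$. On this interval,
\[
u^{a-3/2}\ge(2+2t)^{-3/2},\qquad bu\le2b+\frac{2bt}{3},\qquad
\frac{x^2}{2u}\le\frac{3x^2}{4t}.
\]
Hence, for all $x$ and all $t>0$,
\begin{equation}\label{Mlower}
M(x)\ge c\,(1+t)^{-3/2}\exp\Big(-\frac{2bt}{3}-\frac{3x^2}{4t}\Big).
\end{equation}
Substituting this in \eqref{h} leaves the exponential $e^{-bt/3-x^2/(4t)}$, so
\[
h(x,t)\le C\,(1+t)^{3/2}\,t^{a-3/2}e^{-bt/3}\,\phi_{2t}(x).
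\]
Now \eqref{trace}, \eqref{upper} and \eqref{moment} give
\begin{align*}
T&\le C\left(\int_0^\infty\!\!\int_\R(1+|x|)^\nu(1+t)^{1/2}h(x,t)\,dx\,dt\right)^p\\
&\le C\left(\int_0^\infty(1+t)^{2+\nu/2}\,t^{a-3/2}e^{-bt/3}\,dt\right)^p.
\end{align*}
The last integral is finite because $a-3/2>-1$.

\medskip\noindent\textbf{Case 2: $0<a\le1/2$}

\noindent
Let $0<x<1/2$, and split the integral defining $M(x)$ at $u=x^2$. Below this
point, substitute $u=x^2v$. Above it, use $u^{a-1/2}\le x^{2a-1}$. This gives
\[
M(x)\le x^{2a-1}\left(\int_0^1v^{a-3/2}e^{-1/(2v)}\,dv
+\int_{x^2}^\infty\frac{e^{-bu}}{u}\,du\right)
\le C\,x^{2a-1}\log(1/x),
\]
since the first integral is a finite constant and the second is at most
$2\log(1/x)+1/b$. For $x^2\le t\le2x^2$, the numerator in \eqref{h} is at least
$c\,x^{2a-4}$. Therefore
\[
\int_{x^2}^{2x^2}h(x,t)\,dt\ge
\frac{c\,x^2\,x^{2a-4}}{x^{2a-1}\log(1/x)}=\frac{c}{x\log(1/x)}.
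\]
Restrict \eqref{trace} to the set where $0<\theta_j<1/2$ and
$\theta_j^2\le\tau_j\le2\theta_j^2$ for every $j$. The bound \eqref{lower}
applies on this set, and so
\[
T\ge c\left(\int_0^{1/2}\frac{dx}{x\log(1/x)}\right)^p=\infty.\qedhere
\]
\end{proof}

\section{Noncompactness of the three-block Gibbs sampler}\label{sec:three}

We now turn to $\tilde\Phi$. Every Hilbert-Schmidt operator is compact, so the
following statement contains Theorem~2 of \cite{ZK}.

\begin{theorem}\label{thm2}
Let $n$, $p$, $X$ and $a>0$ be arbitrary. Then $\tilde K$ is not compact. In
particular, it is not Hilbert-Schmidt.
\end{theorem}

\begin{proof}
Put $A_{\btau}=X^TX+D_{\btau}^{-1}$ and $\hat{\bbeta}=A_{\btau}^{-1}X^T\Y$.
Completing the square gives
\begin{equation}\label{square}
Q_{\btau}(\bbeta)=Q_{\btau}(\hat{\bbeta})
+(\bbeta-\hat{\bbeta})^TA_{\btau}(\bbeta-\hat{\bbeta}).
\end{equation}
By \eqref{joint}, once $\btau$ has been drawn, the other two updates from the
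state $(\bbeta_0,\sigma_0^2)$ can be written as
\[
\bbeta_1=\hat{\bbeta}+\sigma_0A_{\btau}^{-1/2}\bm N,\qquad
\sigma_1^2=Q_{\btau}(\bbeta_1)/V,
\]
where $\bm N\sim\mathcal N_p(\bm 0,I_p)$ and $V\sim\chi^2_{\nu+p}$ are
independent of each other and of $\btau$. Since $Q_{\btau}(\hat{\bbeta})\ge0$,
equation \eqref{square} yields
\[
\sigma_1^2\ge\sigma_0^2\,\|\bm N\|^2/V.
\]
Thus, from every state, $\sigma_1^2\ge\sigma_0^2$ with probability at least
$\delta:=\Pr(\|\bm N\|^2\ge V)>0$.

Let $B_m=\{(\bbeta,\sigma^2):\sigma^2>m\}$ for $m=1,2,\dots$. The posterior
density is positive, so $\Pi(B_m)>0$, and $f_m=\mathbf 1_{B_m}/\sqrt{\Pi(B_m)}$
is a unit vector in $L^2(\Pi)$. We have just shown that
$\tilde Kf_m\ge\delta f_m$ pointwise, and hence $\|\tilde Kf_m\|\ge\delta$. On
the other hand, the sets $B_m$ decrease to the empty set, so
\[
|\langle g,f_m\rangle|\le\|g\mathbf 1_{B_m}\|\longrightarrow0
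\qquad\text{for every }g\in L^2(\Pi).
\]
That is, $f_m\to0$ weakly. A compact operator maps weakly null sequences to
sequences that tend to zero in norm. Therefore $\tilde K$ is not compact.
\end{proof}

\begin{remark}
This proof does not use the distribution of $\btau$, so it holds for any prior
on $\btau$ in \eqref{model} that gives a proper posterior. It also closes a gap
in the arXiv version \cite{ZK} for $a\le1/2$. The last integral in the proof of
Theorem~2 there is asserted to diverge, but its integrand is at most
$\tau_1^ae^{-b\tau_1}$.
\end{remark}

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\begin{proposition}\label{propA}
We have $w(\btheta)\ge c$ on $[0,1]^p$ and
$w(\btheta)\le C\prod_j(1+|\theta_j|)^\nu$ on $\R^p$. Moreover, for all
$\btau\in\R_+^p$,
\[
c\prod_{j=1}^p(1+\tau_j)^{-1/2}\le Z(\btau)\le C\prod_{j=1}^p(1+\tau_j)^{\nu/2}.
\]
In particular, the posterior is proper.
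\end{proposition}

\begin{proof}
The integrand defining $w$ is positive and continuous on the compact set
$\{1\le s\le2,\ \btheta\in[0,1]^p\}$. This gives the lower bound on $w$.

Let $\kappa=(2\xi+\|\Y\|^2)^{1/2}$, which is positive by our standing
assumption. Since $\Y^TX\btheta\le\kappa\|X\btheta\|$, we have
$2\xi s^2+\|s\Y-X\btheta\|^2\ge(\kappa s-\|X\btheta\|)^2$. Substituting
$z=\kappa s-\|X\btheta\|$ and recalling that $\nu\ge1$, we get
\[
w(\btheta)\le\kappa^{-\nu}\int_\R(|z|+\|X\btheta\|)^{\nu-1}e^{-z^2/2}\,dz
\le C(1+\|\btheta\|)^\nu\le C\prod_{j=1}^p(1+|\theta_j|)^\nu.
\]
The upper bound on $Z$ follows from \eqref{moment}. It makes $Z$ integrable
against the Gamma prior of $\btau$, which proves propriety. For the lower bound
on $Z$, integrate over $[0,1]^p$ only, where $w\ge c$, and use
\[
\int_0^1\phi_t(x)\,dx\ge\int_0^{(1+t)^{-1/2}}\phi_1(z)\,dz
\ge\phi_1(1)\,(1+t)^{-1/2}.\qedhere
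\]
\end{proof}

\end{document}
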